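# A Linear Flow-Cut Gap for Concurrent Multiroute Flows with Many Routes

Claude

*Autonomous unpublished manuscript*

**Abstract** In a *concurrent $h$-route flow*, each of $k$ commodities sends the same multiple of its demand along $h$-tuples of edge-disjoint paths in an undirected graph. For $h\le 3$, Kolman and Scheideler bounded the ratio between the sparsest $h$-route cut and the maximum concurrent $h$-route flow by $O(\log^4 k\log D)$, where $D$ is the total demand. We show that the dependence on $D$ cannot be removed from a bound that is valid for all $h$. Once $h$ is at least a suitable exponential function of $k$, the worst-case ratio is $\Theta(k)$, even with a single source, where classical flows have ratio one. In our examples the ratio is $\Omega(\log D/\log\log D)$. It remains linear in $k$ if the cut only has to push the connectivity below $(2-\varepsilon)h$, for any fixed $\varepsilon>0$. Conversely, we give a reduction from sparsest to minimum $h$-route cuts that loses a factor of $O(h^2\log(2hk))$, whatever the demands. For $h\le3$ it improves the bound above to $O(\log^5 k)$.

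**Keywords** Multicommodity flow · Sparsest cut · Duality · Lower bounds

## 1 Introduction

In an undirected network with $k$ commodities, the sparsest cut exceeds the maximum concurrent flow by a factor of at most $O(\log k)$ [1,14]. With a common source the two values coincide. Earlier bounds on this ratio also depended on the total demand $D$. Plotkin and Tardos [16] eliminated that dependence by showing that commodities with demands of very different magnitudes hardly obstruct each other.

Multiroute flows model traffic that must be spread over several disjoint routes. For an integer $h\geq1$, an *elementary $h$-route flow* sends one unit along each of $h$ edge-disjoint paths from a source to its sink, so its size is $h$. General $h$-route flows are weighted sums of these. The *sparsity* of an edge set $F$ is its capacity divided by the total demand of the commodities that have fewer than $h$ edge-disjoint paths after $F$ is deleted.

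This paper asks whether the ratio between the minimum sparsity and the maximum concurrent $h$-route flow, the *flow-cut gap*, has a polylogarithmic bound in terms of $k$ alone. We show that it does not when $h$ is unrestricted: the trivial bound $k$ is then optimal up to a constant factor.

### 1.1 Related results

Multiroute flows are due to Kishimoto and Takeuchi [8]. Bruhn et al. [3] related single-source multiroute flows to cuts in networks with uniform capacities. Chekuri and Khanna [4] obtained polylogarithmic bounds for $h=2$ and arbitrary capacities, including one for the sparsest cut. Their bound for the minimum 2-route cut was improved by Barman and Chawla [2], Chuzhoy et al. [5] and Guruganesh et al. [6].

The work closest to ours is that of Kolman and Scheideler [9]. For $h\le3$ they proved that the minimum $h$-route cut is at most $O(\log^4k)$ times the maximum total $h$-route flow. Using the reduction of Kahale [7], they derived the bound $O(\log^4k\log D)$ on the concurrent flow-cut gap and on the approximation ratio for the sparsest cut [9, Theorem 4 and Corollary 3]. They later treated minimum cuts with a single source and arbitrary $h$ [10]. Chuzhoy et al. [5] approximate a different kind of sparsest multiroute cut, defined by a single bipartition of the vertices. For constant $h$ they enumerate the $h-1$ edges that are left uncut, which gives no comparison with flows.

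The only lower bound on the gap that we know of is $\Omega(\log k)$. It is inherited from expanders [12] by replacing each edge with many parallel ones. The single-commodity integrality gap $\Omega(h)$ of [2] does not give a flow-cut gap in our sense, which is at most one for a single commodity (Lemma 2). A gap linear in $k$ is known for classical multicuts in *directed* graphs [17].

### 1.2 Our results and techniques

Our main result (Theorem 1) is a single-source instance with flow-cut gap $\Omega(k)$, for every $k\ge2$ and every $h\ge196^{k+1}$. Its total demand is $D=k^{\Theta(k)}$. Hence no bound of the form $(\log k)^{O(1)}(\log D)^{1-\eta}$, with $\eta>0$ fixed, holds for all $h$. With a larger base in place of 196, the lower bound also holds for cuts that may leave almost $2h$ disjoint paths. The graphs have size at least exponential in $k$, so the result concerns the dependence on $k$ and $D$, not on the number of vertices.

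The network is a wheel with the source at its hub. Each sink is attached to half of the spokes, and there are too few of these to carry $h$ disjoint paths. Some paths must therefore go out to the rim, move along it and come back. Forcing a detour by filling up expensive edges is an idea that also appears in [2,6]. Here the sinks are arranged so that $k$ commodities, with geometrically decreasing demands, each need a constant fraction of the capacity of the *same* rim edges.

The second result (Theorem 2) shows that this phenomenon needs many routes. In the reduction from sparsest to minimum $h$-route cuts, the factor $\log D$ can be replaced by $O(h^2\log(2hk))$. This is a multiroute counterpart of the theorem of Plotkin and Tardos, from which we take the plan of treating different scales separately. For $h\le 3$ it gives gap and approximation ratio $O(\log^5k)$. The proof bounds the number of scales at which a subgraph with few boundary edges can matter.

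## 2 Sparsest $h$-Route Cut Problem

An instance consists of an undirected graph $G=(V,E)$ with positive capacities $c$, and of commodities $(s_i,t_i)$ with positive integer demands $d_i$, for $i\in[k]$. Parallel edges are allowed. They can be removed by subdivision without changing any of the optima below. For a function $a$ and a set $X$ we write $a(X)=\sum_{e\in X}a(e)$. In particular $D=d([k])$. Logarithms are binary.

Let $\lambda_i(F)$ be the maximum number of edge-disjoint $s_i$–$t_i$ paths in $G-F$. For a real $g>0$ put
$$\Phi_g=\min_{F\subseteq E}\ \frac{c(F)}{d(\{i:\lambda_i(F)<g\})},$$
where sets with a zero denominator are excluded. Thus $\Phi_h$ is the value of the sparsest $h$-route cut, and $\Phi_g$ is nonincreasing in $g$.

Let $\mathcal Q_i$ be the family of edge sets formed by $h$ edge-disjoint simple $s_i$–$t_i$ paths. A flow assigns non-negative weights to the members of the families $\mathcal Q_i$, with total weight at most $c(e)$ on each edge $e$. The amount of commodity $i$ is $h$ times the weight assigned to $\mathcal Q_i$. We denote by $f$ the largest number such that the amounts $fd_i$ can be sent simultaneously. If some $\mathcal Q_i$ is empty then $f=\Phi_h=0$, and we exclude this case.

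By linear programming duality, $f/h$ is the optimum of the following relaxation from [9]:
$$\min\Big\{\sum_{e\in E}c(e)x(e)\ :\ \sum_{i=1}^k d_iy_i\geq 1,\quad x(q)\ge y_i\ \ \forall i\in[k],\,q\in\mathcal Q_i,\quad x,y\ge0\Big\}.\tag{1}$$
In particular, $f/h\le\Phi_h$. We regard $x$ as a length function, call $\sum_e c(e)x(e)$ its *volume*, and always take $y_i=\min_{q\in\mathcal Q_i}x(q)$.

For $\pi:V\to\mathbb R$ and $e=uv$, write $\nabla\pi(e)=|\pi(u)-\pi(v)|$. The edge $e$ is *steep* for $\pi$ if $\nabla\pi(e)>x(e)$. It *crosses* the levels strictly between $\pi(u)$ and $\pi(v)$.

**Lemma 1** *If $y_i>0$, then there are $\Delta_i\in[y_i/h,\,y_i]$ and $\pi_i:V\to[0,\Delta_i]$ with $\pi_i(s_i)=0$ and $\pi_i(t_i)=\Delta_i$ such that*
$$\sum_{e\in E}\max\{0,\nabla\pi_i(e)-x(e)\}=h\Delta_i-y_i,\tag{2}$$
*and all but finitely many levels are crossed by at most $h-1$ steep edges.*

*Proof* The number $y_i$ is the minimum cost of a flow of value $h$ with unit capacities and costs $x$. By duality,
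$$y_i=\max_\pi\Big(h\big(\pi(t_i)-\pi(s_i)\big)-\sum_e\max\{0,\nabla\pi(e)-x(e)\}\Big).$$
After shifting and truncating, a maximizer satisfies $0=\pi(s_i)\le\pi\le\pi(t_i)$. Among such maximizers let $\pi_i$ minimize $\Delta_i=\pi_i(t_i)$. Then (2) holds.

Suppose that $h$ steep edges cross a level that is not the value of a vertex. Lower all values above this level by a small $\eta>0$. The first term drops by $h\eta$ and the sum drops by at least $h\eta$. We get a maximizer with smaller $\Delta_i$, a contradiction.

Integrating over the levels shows that the left side of (2) lies between $0$ and $(h-1)\Delta_i$. This gives the bounds on $\Delta_i$. □

The next lemma is the trivial upper bound. For $k=1$ it also follows from the single-commodity duality of [8].

**Lemma 2** *Every instance satisfies $\Phi_h\le kf$.*

*Proof* Let $x$ be optimal for (1), and choose $i$ with $d_iy_i\ge1/k$. Pick a uniformly random level in $(0,\Delta_i)$ and delete the edges that cross it and are not steep for $\pi_i$. With probability one, fewer than $h$ edge-disjoint $s_i$–$t_i$ paths remain. An edge $e$ is deleted with probability at most $x(e)/\Delta_i$. The expected capacity deleted is thus at most $f/(h\Delta_i)\le f/y_i\le kfd_i$. □

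## 3 A Linear Gap with a Single Source

Fix $0<\varepsilon\le1$ and $k\ge2$. Let $R$ be the odd number in $\{k,k+1\}$, and put
$$m=\lceil7/\varepsilon\rceil,\qquad b=4m^2,\qquad P=bR.$$
Fix any integer $h\ge b^{k+1}$. Let $M$ be the largest multiple of $4b^k$ such that
$$\frac M2+\frac Mm\le h.\tag{3}$$
Since $4b^k\le h/m^2$, we have $M\ge\frac{2m}{m+2}h-\frac h{m^2}\ge(2-\frac5m)h$. Consequently,
$$h\le M\le2h\qquad\text{and}\qquad M-\frac Mm\ge\Big(2-\frac7m\Big)h\ge(2-\varepsilon)h.\tag{4}$$

### 3.1 Wires

The rim of the wheel is assembled from copies of the following graph, called a *wire*. Its vertices are $w_0,\dots,w_N$, where $N=R^k$, and its *ends* are $w_0$ and $w_N$. The *rank* of an integer $p$ with $0<p<N$ is the least $j\in[k]$ such that $R^{k-j}$ divides $p$. The edges come in two kinds of bundles.

- For $1\le p\le N$, *link* $p$ consists of $2b^k$ parallel edges $w_{p-1}w_p$, each of length $1$.
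- For $0<p<N$, *chord* $p$ consists of $b^{j-1}$ parallel edges $w_{p-1}w_{p+1}$, each of length $0$, where $j$ is the rank of $p$.

The next lemma describes the wire at $k$ different scales. The same link edges supply the length at all of them.

**Lemma 3 (Wire)** *Let $i\in[k]$.*

*(a) Any $n$ edge-disjoint paths between the ends of a wire have total length at least $R^i(n-2b^{i-1})$.*

*(b) After the deletion of at most $b^kR^{k-i}$ link edges, the ends are still joined by $b^i$ edge-disjoint paths.*

*Proof* Let $L=R^{k-i}$, which is odd. A *block* is a sequence $w_p,\dots,w_{p+L}$ with $p$ divisible by $L$. There are $R^i$ blocks, and no two share a link. The numbers $p$ and $p+L$ have rank at most $i$, unless they equal $0$ or $N$. The numbers strictly between them have rank greater than $i$.

(a) For a block $w_p,\dots,w_{p+L}$, consider the set
$$X=\{w_j:j\le p\}\cup\{w_j:p<j<p+L,\ j\equiv p\ (\mathrm{mod}\ 2)\}.$$
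It contains $w_0$ but not $w_N$. As $L$ is odd, the vertices of the block lie alternately inside and outside $X$. Hence every edge leaving $X$ belongs to a link of the block, to chord $p$ or to chord $p+L$. These chords, where they exist, have at most $2b^{i-1}$ edges together. So the paths use at least $n-2b^{i-1}$ link edges of the block. Summing over the blocks proves the claim.

(b) Suppose that after the deletion a cut with fewer than $b^i$ edges separates the ends. In some block, $w_p$ and $w_{p+L}$ are on opposite sides. Each of the chords $p+1,\dots,p+L-1$ has at least $b^i$ edges, so none of them is in the cut. Therefore the side of a vertex of the block depends only on the parity of its index. Since $L$ is odd, all $L$ links of the block are in the cut. Each of them has fewer than $b^i\le b^k$ remaining edges, and so has lost more than $b^k$. More than $b^kL$ edges were deleted, a contradiction. □

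### 3.2 The Network

For each $z\in\mathbb Z_M=\{0,\dots,M-1\}$, *spoke* $z$ is a path
$$s=v_{z,0},\ v_{z,1},\ \dots,\ v_{z,k}.$$
The spokes share only the source $s$. For every $z\in\mathbb Z_M$ we add a new wire with ends $v_{z,k}$ and $v_{z+1,k}$. For $i\in[k]$ let
$$S_i=\{z\in\mathbb Z_M:\lfloor z/(2b^i)\rfloor\text{ is odd}\}.$$
Around the cycle $\mathbb Z_M$, runs of $2b^i$ elements of $S_i$ alternate with equally long runs of its complement. In particular, $|S_i|=M/2$.

The sink $t_i$ is joined to $v_{z,i}$ by two parallel edges for every $z\in S_i$. Its demand is $d_i=P^{k-i}$. The table gives the capacities, together with the lengths $x$ used in the analysis.

| Edges | Capacity | Length |
|---|---|---|
| spoke edges and chord edges | $P^{k-1}$ | $0$ |
| link edges | $2$ | $1$ |
| the $M$ edges at $t_i$ | $P^{k-i}$ | $P^{i-1}$ |

There are $M\cdot R^k\cdot2b^k=2MP^k$ link edges. Since $P\ge k$, the volume satisfies
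$$\sum_ec(e)x(e)=4MP^k+kMP^{k-1}\le5MP^k.\tag{5}$$

We first show that lowering the connectivity of a sink is expensive.

**Lemma 4** *For every $F\subseteq E$ and $i\in[k]$, we have $\lambda_i(F)\ge M-c(F)/d_i$.*

*Proof* Split every run of $S_i$, and every run of its complement, in the middle. This divides $\mathbb Z_M$ into cyclic intervals of $2b^i$ indices, which we call *sectors*. One half of each sector lies in $S_i$ and the other half lies outside. The wires of a sector are those between its consecutive spokes.

Let $F_1$ be the set of link edges in $F$. A sector is *damaged* if one of its wires contains more than $b^kR^{k-i}$ edges of $F_1$. In an undamaged sector, match the indices $z\in S_i$ bijectively with the indices $z'\notin S_i$. For each matched pair take two paths:

- The first follows spoke $z$ from $s$ to $v_{z,i}$ and enters $t_i$.
- The second follows the whole of spoke $z'$ and passes through wires of the sector to $v_{z,k}$. It then follows spoke $z$ backwards to $v_{z,i}$ and enters $t_i$ by the other parallel edge.

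At most $b^i$ of these paths pass through any wire. By Lemma 3(b), they can be chosen edge-disjoint in $G-F_1$. So every undamaged sector supplies $2b^i$ edge-disjoint paths, and different sectors use different edges.

A damaged sector contains edges of $F_1$ of total capacity more than $2b^kR^{k-i}=2b^id_i$. We have therefore constructed at least $M-c(F_1)/d_i$ paths. Besides link edges, they use only spoke edges, chord edges and edges at $t_i$, all of capacity at least $d_i$. Hence $F\setminus F_1$ meets at most $c(F\setminus F_1)/d_i$ of the paths. □

Next we show that the elementary flows of a commodity with a small demand are correspondingly long.

**Lemma 5** *For every $i\in[k]$ and $q\in\mathcal Q_i$, we have $x(q)\ge MP^i/(2m^2)$.*

*Proof* Let $X$ consist of all vertices $v_{z,j}$ and $t_j$ with $j<i$, including $s$. The edges leaving $X$ are exactly the $M$ edges $v_{z,i-1}v_{z,i}$. Label each of the $h$ paths of $q$ by the spoke along which it leaves $X$ for the last time. The labels are distinct. By (3), we can choose a set $Z$ of exactly $M/m$ labels outside $S_i$. For $z\in Z$, call the part of the corresponding path from $v_{z,i}$ to $t_i$ its *tail*. Tails avoid $X$.

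Let $\delta(z)$ be the distance from $z$ to $S_i$ in the cycle $\mathbb Z_M$. Outside $S_i$, the function $\delta$ takes each of the values $1,\dots,b^i$ exactly $M/(2b^i)$ times. Its $j$-th smallest value on $Z$ is therefore at least $2b^ij/M$, and
$$\sum_{z\in Z}\delta(z)\ge\frac{2b^i}M\cdot\frac{|Z|^2}2=\frac{Mb^i}{m^2}.$$

If the tail with label $z$ visits a sink $t_j$ with $j>i$, its length is at least $P^i\ge R^i\delta(z)$. Any other tail can change spokes only through wires, so it traverses at least $\delta(z)$ wires from end to end. Apply Lemma 3(a), in each of the $M$ wires, to the tails of the second kind that traverse it. Adding the lengths of both kinds of tails, we get
$$x(q)\ge R^i\Big(\sum_{z\in Z}\delta(z)-2b^{i-1}M\Big)\ge MP^i\Big(\frac1{m^2}-\frac2b\Big)=\frac{MP^i}{2m^2}.\qquad\square$$

### 3.3 Comparing the Cut with the Flow

**Theorem 1** *Let $0<\varepsilon\le1$, $m=\lceil7/\varepsilon\rceil$ and $b=4m^2$. For all integers $k\ge2$ and $h\ge b^{k+1}$, there is a single-source instance with $k$ sinks and total demand $k^{k-1}\le D\le(b(k+1))^k$ whose maximum concurrent $h$-route flow $f$ is positive and satisfies*
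$$\Phi_h\ \ge\ \Phi_{(2-\varepsilon)h}\ \ge\ \frac k{20m^3}\,f.$$

*Proof* Take the network of Section 3.2. The bounds on $D$ follow from $P^{k-1}\le D\le P^k$. Lemma 4 with $F=\emptyset$ gives $M\ge h$ edge-disjoint paths to every sink, so $f>0$.

Suppose that $I=\{j:\lambda_j(F)<(2-\varepsilon)h\}$ is nonempty, and let $i=\min I$. Lemma 4 and (4) give
$$c(F)>\frac{d_iM}m\ge\frac{d_ih}m.\tag{6}$$
The demands decrease geometrically, so $d(I)\le2d_i$. Hence $\Phi_{(2-\varepsilon)h}\ge h/(2m)$.

A maximum concurrent flow puts weight at least $fd_i/h$ on $\mathcal Q_i$. Its total weighted length is at most the volume of $x$. By Lemma 5 and (5),
$$5MP^k\ \ge\ \sum_{i=1}^k\frac{fP^{k-i}}h\cdot\frac{MP^i}{2m^2}\ =\ \frac{kfMP^k}{2m^2h}.$$
Thus $f\le10m^2h/k$, and the theorem follows. □

Taking $\varepsilon=1$ and using Lemma 2, we obtain the order of the worst case.

**Corollary 1** *For $k\ge2$ and $h\ge196^{k+1}$, the worst-case ratio $\Phi_h/f$ over instances with $k$ commodities is $\Theta(k)$, and the integrality gap of (1) is $\Theta(hk)$. The lower bounds are attained by single-source instances with $k=\Theta(\log D/\log\log D)$.*

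For a nonempty set $I$ of commodities, let $f(I)$ be the maximum *total* amount of $h$-route flow that they can send. An *$h$-route cut for $I$* is a set $F$ with $\lambda_i(F)<h$ for all $i\in I$.

*Remark 1* In our network, minimum cuts and maximum total flows are within a constant factor for every $I$. Indeed, let $i=\min I$. Inequality (6) and Lemma 2, applied to commodity $i$ alone, give $f(I)\ge f(\{i\})\ge d_ih/m$. Deleting all edges at the sinks of $I$ costs $Md(I)\le4hd_i\le4mf(I)$. So the factor $\Omega(k)$ is lost entirely in passing from minimum cuts to sparsest cuts, which is the step where $\log D$ enters in [9].

## 4 Removing the Dependence on the Demands

We now bound the loss in that step in terms of $h$ and $k$, for arbitrary sources and sinks.

### 4.1 Number of Scales in a Subgraph

Let $H$ be a graph with non-negative lengths $x$, and let $a_1,\dots,a_w$ be vertices of $H$, not necessarily distinct. A *pattern* is a pair $(A,B)$ of disjoint subsets of $[w]$ of equal size. A *routing* of the pattern is a system of $|A|$ edge-disjoint paths, possibly trivial, that join the vertices $(a_j)_{j\in A}$ to the vertices $(a_j)_{j\in B}$ in any order. Let $\rho(A,B)$ be the minimum total length of a routing, or $\infty$ if there is none.

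There are exponentially many patterns, but their lengths have few orders of magnitude. The proof combines a dimension count with the representation of disjoint paths by determinants, which is due to Mason [15] and Lindström [13]. See [11] for other uses of that representation in cut problems.

**Lemma 6** *The finite positive values of $\rho$ meet at most $2w^2$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

*Proof* Suppose otherwise. Taking every second interval that is met, we find $n=w^2+1$ patterns whose values satisfy $\rho_1>0$ and $\rho_{l+1}>2\rho_l$. Let $E_l$ be the union of optimal routings of the first $l$ patterns, with $E_0=\emptyset$. Then $x(E_{l-1})\le\rho_1+\dots+\rho_{l-1}<\rho_l$. So pattern $l$ can be routed in $E_l$ but not in $E_{l-1}$.

Form a digraph whose nodes are the edges of $H$, inputs $1,\dots,w$ and outputs $1',\dots,w'$. Regard both $j$ and $j'$ as incident with $a_j$. Draw an arc from an input or edge to a different edge or an output whenever the two are incident with a common vertex. A pattern $(A,B)$ can be routed in $E_l$ if and only if this digraph has $|A|$ node-disjoint paths from $A$ to $B'$ with all inner nodes in $E_l$.

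Give each arc its own indeterminate. Let $Y_l$ be the resulting weighted adjacency matrix, with zeros for the arcs incident with an edge outside $E_l$. Let $T_l$ be the $w\times w$ submatrix of $(\mathrm{Id}-Y_l)^{-1}$ with the inputs as rows and the outputs as columns.

By Jacobi's identity, $\det T_l[A,B']\neq0$ if and only if $\mathrm{Id}-Y_l$ has nonzero determinant after the rows $B'$ and the columns $A$ are removed. The nonzero terms of the latter determinant correspond to node-disjoint systems of $|A|$ paths from $A$ to $B'$ and any number of cycles. Different systems give different monomials. Hence $\det T_l[A,B']\neq0$ if and only if $(A,B)$ can be routed in $E_l$.

Let $J_l$ be the ideal of rational polynomials in $w^2$ variables that vanish when evaluated at the entries of $T_l$. It is the kernel of a homomorphism into a field, so it is prime. The matrix $T_{l-1}$ arises from $T_l$ by setting some indeterminates to zero, which is legitimate because $\det(\mathrm{Id}-Y_l)$ has constant term one. Thus $J_l\subseteq J_{l-1}$. The minor of pattern $l$ shows that the inclusion is strict.

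We have found a chain of prime ideals with $w^2+1$ strict inclusions. This is impossible, since the polynomial ring has Krull dimension $w^2$. □

### 4.2 Splitting the Lengths among the Scales

Let $x$ be an optimal solution of (1). For an integer power of two $\theta$, let $I_\theta=\{i:\theta\le y_i<2\theta\}$. We call $\theta$ a *scale* if $I_\theta\ne\emptyset$. There are at most $k$ scales. We will give each scale its own length function, so that no edge is charged by many scales.

Put $W=24hk$. For each $i$ with $y_i>0$, take $\pi_i$ and $\Delta_i$ from Lemma 1 and set $\omega_i=\Delta_i/W$. Within this subsection we subdivide every edge into $W$ pieces of equal length and extend each $\pi_i$ linearly. This preserves the numbers $y_i$ and the conclusions of Lemma 1, and ensures that $\nabla\pi_i(e)\le\omega_i$ for all $e$. Lengths on the subdivided graph are turned into lengths on $G$ by summing over the pieces.

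The *windows* of commodity $i$ are the intervals $[(a-1)\omega_i,a\omega_i]$ for $a\in[W]$. Window $a$ is *clear* if no source or sink of any commodity has its $\pi_i$-value in $[(a-3)\omega_i,(a+2)\omega_i]$. Each of these at most $2k$ vertices spoils at most six windows, so at most $12k$ windows of commodity $i$ are not clear.

The *core* of a clear window $a$ is the set of edges both of whose endpoints have $\pi_i$-values in $[(a-2)\omega_i,(a+1)\omega_i]$. Let $U_i$ be the union of the cores of the clear windows of commodity $i$.

**Lemma 7** *If $y_i>0$, then $x(q\cap U_i)\ge y_i/2$ for every $q\in\mathcal Q_i$.*

*Proof* Each of the $h$ paths of $q$ crosses almost every level of every clear window. An edge that crosses such a level lies in $U_i$. Hence
$$\sum_{e\in q\cap U_i}\nabla\pi_i(e)\ge h(\Delta_i-12k\omega_i)=h\Delta_i-\Delta_i/2.$$
Subtracting (2) gives $x(q\cap U_i)\ge y_i-\Delta_i/2\ge y_i/2$. □

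Consider a clear window $a$ of a commodity $j$. For a *radius* $r\in(0,\omega_j)$, define
$$Z(r)=\{v:(a-2)\omega_j-r<\pi_j(v)<(a+1)\omega_j+r\}.$$
This set contains no source or sink, and the subgraph induced by it contains the core. Apart from finitely many radii, which we ignore, fewer than $2h$ of the edges leaving $Z(r)$ are steep for $\pi_j$. We call these edges *gates*. Define $\rho$ as in Section 4.1, for the subgraph induced by $Z(r)$ and the inner endpoints of the gates.

The radius $r$ is *good* for a scale $\theta$ if $\rho$ has no value in the interval $(\theta/(4kW),\,k\theta]$. By Lemma 6, a fixed radius fails to be good for at most
$$K_0=8h^2\big(1+\log(8k^2W)\big)$$
scales. The window is *idle* at scale $\theta$ if

(i) $\omega_j>2k\theta$, and

(ii) the radii that are good for $\theta$ have measure at least $\omega_j/2$.

Averaging over $r$ shows that a given window violates (ii) for at most $2K_0$ scales.

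Let $C_\theta$ be the set of edges in $\bigcup_{i\in I_\theta}U_i$ that lie in no core of a window idle at $\theta$. Define
$$x_\theta(e)=\begin{cases}x(e)/k+x(e)&\text{if }e\in C_\theta,\\ x(e)/k&\text{otherwise.}\end{cases}$$

**Lemma 8** *Every edge satisfies $\sum_\theta x_\theta(e)\le Kx(e)$, where $K=O(h^2\log(2hk))$.*

*Proof* The terms $x(e)/k$ add up to at most $x(e)$. It remains to count the scales with $e\in C_\theta$, and we may assume there is one. Among the commodities $j$ with $e\in U_j$, choose one with the largest $y_j$. Fix a clear window of $j$ whose core contains $e$.

If $e\in C_\theta$, then $\theta\le y_j$ and this window is not idle at $\theta$. If (i) fails, then $\theta\ge\omega_j/(2k)\ge y_j/(2hkW)$, which leaves at most $1+\log(2hkW)$ scales. Condition (ii) fails for at most $2K_0$ scales. □

**Lemma 9** *For every $i\in I_\theta$ and $q\in\mathcal Q_i$, we have $x_\theta(q)\ge\theta/4$.*

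*Proof* Suppose that $x_\theta(q)<\theta/4$. Then $x(q)<k\theta/4$ and $x(q\cap C_\theta)<\theta/4$.

Starting with $q'=q$, we process the windows idle at $\theta$ one at a time, keeping $q'\in\mathcal Q_i$. Each step removes from $q'$ all edges of the core of the window, and possibly other edges. It then inserts *new* edges of total length at most $\theta/(4kW)$. There are at most $kW$ steps, so all new edges together have length at most $\theta/4$. In particular, $x(q')\le k\theta/2$ throughout.

To perform a step, let the window belong to commodity $j$. An edge $e$ that is not steep for $\pi_j$ leaves $Z(r)$ for a set of radii of measure at most $2x(e)$. So the radii for which $q'$ crosses the boundary of $Z(r)$ outside the gates have measure at most $k\theta$. By (i), this is less than $\omega_j/2$. By (ii), there is a good radius $r$ for which $q'$ crosses that boundary only at gates.

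Orient the paths of $q'$ from $s_i$ to $t_i$, and recall that both vertices lie outside $Z(r)$. Let $A$ and $B$ be the sets of gates by which the paths enter and leave $Z(r)$. The parts of $q'$ inside $Z(r)$ form a routing of $(A,B)$ of length at most $k\theta$. Since $r$ is good, $\rho(A,B)\le\theta/(4kW)$. Replace these parts by an optimal routing. The result is an integral $s_i$–$t_i$ flow of value $h$ with at most one unit on each edge. Discarding its cycles gives the next $q'$.

At the end, every edge of $q'$ is either new or is an edge of $q$ outside the cores of all idle windows. An edge of the latter kind that lies in $U_i$ belongs to $C_\theta$. Therefore
$$x(q'\cap U_i)\le x(q\cap C_\theta)+\theta/4<\theta/2\le y_i/2,$$
contrary to Lemma 7. □

### 4.3 From Minimum Cuts to Sparsest Cuts

**Theorem 2** *Consider an instance with $k$ commodities in which every nonempty set $I$ of commodities has an $h$-route cut of capacity at most $\alpha f(I)$. Then*
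$$\Phi_h=O\big(\alpha h^2\log(2hk)\big)\cdot f.$$
*If these cuts can be found in polynomial time, then so can an edge set whose sparsity meets this bound.*

*Proof* By duality, $f(I)/h$ is the minimum volume of a length function under which all members of $\bigcup_{i\in I}\mathcal Q_i$ have length at least one. By Lemma 9, the function $4x_\theta/\theta$ has this property for $I_\theta$. Together with Lemma 8 this gives
$$\sum_\theta\theta f(I_\theta)\le4h\sum_\theta\sum_ec(e)x_\theta(e)\le4hK\sum_ec(e)x(e)=4Kf.$$
On the other hand, $\sum_\theta\theta\,d(I_\theta)\ge\frac12\sum_id_iy_i\ge\frac12$. Hence some scale satisfies $f(I_\theta)\le8Kf\cdot d(I_\theta)$. The assumed cut for $I_\theta$ has sparsity at most $8\alpha Kf$.

For the algorithm, solve (1) with minimum-cost flow as the separation oracle. Compute a cut for each of the at most $k$ sets $I_\theta$ and return the sparsest one. The functions $x_\theta$ are needed only in the analysis. □

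By Remark 1, the factor $h^2\log(2hk)$ cannot be replaced by a function of $k$ alone that is $o(k)$.

For $h\le3$, Kolman and Scheideler find in polynomial time an $h$-route cut for $I$ of capacity $O(\log^4k)\cdot f(I)$ [9, Theorems 2 and 3, Corollary 2]. Since $f/h\le\Phi_h$, we obtain the following.

**Corollary 2** *For $h\le3$, $k\ge2$ and arbitrary demands, $f/h\le\Phi_h\le O(\log^5k)\cdot f$, and the sparsest $h$-route cut can be approximated within a factor of $O(\log^5k)$ in polynomial time.*
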